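\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\logit}{logit}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{A Few Temperatures Pin Down the Bayes-Error Proxy:\\
Sharp Distortion Laws for Any Number of Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The soft-label Bayes-error proxy is one minus the average largest class probability.
Khandale [1] proved that, for a binary classifier, it is a continuous increasing bijection
from temperatures onto $(0,\frac12)$, and approximated this curve for Gaussian logits. We
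replace the qualitative theorem by sharp laws, for any number $K$ of classes and with no model
for the logits. First, we find the exact interval of proxy values at one temperature that are
compatible with a given value at a lower one. Second, every curve has the form
$\beta(T)=1-\int T(T^p+\lambda)^{-1}\,d\nu(\lambda)$ with $\nu\ge0$, where
$p=\pi/\arctan(\pi/\log(K-1))$ is the least possible exponent. Our main theorem measures how far
apart two classifiers can be at temperature $T$ if they report the same proxies at
$T_1,\dots,T_n$. The answer is $\prod_i\tanh(\frac p4|\log(T/T_i)|)$, up to absolute constants
for all $K\ge3$, and up to a factor $1+o(1)$ as $K\to\infty$, uniformly in $n$ and the
temperatures. For $K=2$ the law holds up to a squared iterated logarithm, and we prove that some
unbounded loss is unavoidable. An explicit formula reconstructs the curve at the optimal
exponential rate. On the sweep used in [1], five values determine the curve of every binary
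classifier to within $0.015$.
\end{abstract}

\section{Introduction}

The Bayes error tells us how much of a classifier's error no model could remove. If the true
class posteriors are available, it is one minus the average of the largest posterior
probability. This is the basis of the soft-label estimators of Ishida et al.\ [2] for two
classes and Jeong et al.\ [3] for more. When other probabilities are substituted, the same
average is only a proxy, and Ushio et al.\ [4] showed that calibration does not suffice to make
it accurate.

Khandale [1] isolated the effect of temperature scaling [5], which changes the probabilities
but no decision. His main theorem says that the binary proxy rises continuously and strictly
from $0$ to $\frac12$ with the temperature, so one classifier can report every value in between.
He also approximates the curve for well-separated Gaussian logits, and leaves the multi-class
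case open. Monotonicity itself is known for any number of classes [6, 7].

These results give the direction in which the proxy moves. They do not say how far it can move,
or how much freedom is left after some of its values have been reported. If the probabilities
equal the true posterior at some temperature, the second question asks how well the distorted
proxies identify the Bayes error.

\paragraph{Contributions.} We answer both questions for every $K\ge2$.
\begin{itemize}\itemsep1pt
\item \textbf{A sharp bijection theorem} (Theorem~\ref{thm:two}), giving the exact range of the
proxy at one temperature in terms of its value at a lower one.
\item \textbf{An exact one-dimensional representation} (Theorem~\ref{thm:st}) of every proxy
curve, with an optimal exponent that depends only on $K$.
\item \textbf{The $n$-temperature law} (Theorem~\ref{thm:main}), our main result. It gives
upper and lower bounds on the freedom left by any finite set of proxy values. They match up to
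absolute constants for $K\ge3$, and exactly in the limit $K\to\infty$.
\item \textbf{A model-free closed form} (Theorem~\ref{thm:closed}), whose error decays at the
optimal exponential rate (Corollary~\ref{cor:rate}).
\end{itemize}

\section{Setup}

A classifier maps a random input $X$ to logits $\ell(X)\in\R^K$. As in [1], our only assumption
is that the largest logit is almost surely unique. The \emph{gaps} $M_1,\dots,M_{K-1}>0$ are the
differences between the largest logit and the others. The proxy at temperature $T>0$ is
\begin{equation}\label{eq:proxy}
\beta(T)=1-\E\Big[\max_k\operatorname{softmax}(\ell(X)/T)_k\Big]=1-\E\frac1{Z(T)},
\qquad Z(T)=1+\sum_{j=1}^{K-1}e^{-M_j/T}.
\end{equation}
For $K=2$ this is the proxy of [1]. It depends only on the law of the gaps. On an atomless input
space, any law of the gaps can be combined with any decision rule. All our extremal examples can
therefore be taken to have \emph{the same decisions and the same test error}.

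Write $\sigma(y)=1/(1+e^{-y})$ and $\logit=\sigma^{-1}$, and put
\[
q=1-\frac1K,\qquad L=\log(K-1),\qquad \theta=\arg(L+i\pi)\in(0,\tfrac\pi2],\qquad
p=\frac\pi\theta .
\]
Thus $L=\pi\cot\theta$. We have $p=2$ for $K=2$, and $p=\log K+o(1)$ as $K\to\infty$.

\section{Sharp laws for temperature-induced distortion}

The proofs are collected in Appendix~\ref{app:proofs}. We begin with two temperatures.

\begin{theorem}[Sharp monotone bijection]\label{thm:two}
The proxy is a continuous, strictly increasing bijection from $(0,\infty)$ onto $(0,q)$. Let
$a=T_1/T_2<1$ and
\[
u(b)=\sigma\big(a\logit b+(1-a)L\big).
\]
For $b\in(0,q)$, the values of $\beta(T_2)$ over all classifiers with $\beta(T_1)=b$ form an
interval with endpoints $b$ and
\[
U(b)=\begin{cases}u(b),&b\le b_0,\\ u(b_0)+u'(b_0)(b-b_0),&b>b_0.\end{cases}
\]
Here $b_0=\frac12$ if $K=2$. Otherwise $b_0$ is the unique solution in $(0,q)$ of
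$u(b)+u'(b)(q-b)=q$.
\end{theorem}

For $K=2$, the upper bound says that $T\logit\beta(T)$ is nonincreasing. The constraints among
more temperatures come from letting $T$ be complex.

\begin{lemma}[Zero-free sector]\label{lem:sector}
If $\phi=\arg T\in(0,\pi/2)$, then for all gaps
\[
\Im\big(TZ(T)\big)\ \ge\ \big(1-(K-1)e^{-\pi\cot\phi}\big)\Im T .
\]
The right side is positive exactly when $\phi<\theta$.
\end{lemma}

The lemma confines $1/Z(T)$ to a half-plane that does not depend on the input, so the
constraint survives averaging. As a result, the joint law of the $K-1$ gaps acts through a
single measure on the half-line.

\begin{theorem}[Stieltjes representation]\label{thm:st}
For every classifier there is a positive measure $\nu$ on $(0,\infty)$ such that
\begin{equation}\label{eq:st}
1-\beta(T)=T\,S(T^p),\qquad S(x)=\int\frac{d\nu(\lambda)}{x+\lambda}.
\end{equation}
For each $K$, this statement fails if $p$ is replaced by any smaller positive exponent.
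\end{theorem}

\begin{definition}[Ambiguity]
Let $T_1,\dots,T_n>0$ be distinct, with $n\ge1$. The \emph{ambiguity} $\Delta_K(T)$ is the
supremum of $|\beta_1(T)-\beta_2(T)|$ over pairs of $K$-class classifiers with
$\beta_1(T_i)=\beta_2(T_i)$ for all $i$. We also set
\[
B(T)=\prod_{i=1}^n\frac{|T^{p/2}-T_i^{p/2}|}{T^{p/2}+T_i^{p/2}}
=\prod_{i=1}^n\tanh\Big(\frac p4\Big|\log\frac T{T_i}\Big|\Big).
\]
\end{definition}

The smallest worst-case error with which any rule can predict $\beta(T)$ from the values
$\beta(T_i)$ is $\Delta_K(T)/2$.

\begin{theorem}[The $n$-temperature law]\label{thm:main}
There are an absolute constant $c>0$ and a sequence $\delta_K\to0$ such that the following hold
for all $n$ and all distinct $T,T_1,\dots,T_n$. Write $B=B(T)$ and $\Delta_K=\Delta_K(T)$.
\begin{enumerate}\itemsep1pt
\item[(i)] For every $K\ge3$, \ $cB\le\Delta_K\le4B$.
\item[(ii)] For every $K\ge2$, \ $(1-\delta_K)B\le\Delta_K\le\frac{p+1}{p-1}\,p^{2/p}B$. Hence
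$\Delta_K/B\to1$ uniformly as $K\to\infty$.
\item[(iii)] For two classes,
\[
\frac{cB}{\log^2(e+\log(1/B))}\le\Delta_2\le4B,
\]
and the infimum of $\Delta_2/B$ over all $n$ and all choices of temperatures is $0$.
\end{enumerate}
\end{theorem}

Each reported value thus contributes an explicit factor that depends only on its distance from
$T$ in log-temperature, measured in units of $1/p$. The binary case is exceptional because
infinitely many poles of the sigmoid then lie on the edge of the sector. Their contributions add
up to the Riemann zeta function on the line $\Re s=1$, which takes arbitrarily small values.

The bound $4B$ comes from an explicit predictor.

\begin{theorem}[Model-free closed form]\label{thm:closed}
Put $x=T^p$, $x_i=T_i^p$ and
$c_i=2x_i\prod_{j\ne i}\frac{\sqrt{x_i}+\sqrt{x_j}}{\sqrt{x_i}-\sqrt{x_j}}$. Define
\begin{equation}\label{eq:closed}
\widetilde\beta(T)=1-\frac{\displaystyle\sum_{i=1}^n\frac{c_i}{x-x_i}\,\frac T{T_i}\,
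\big(1-\beta(T_i)\big)}{\displaystyle1+\sum_{i=1}^n\frac{c_i}{x-x_i}},
\qquad \widetilde\beta(T_i)=\beta(T_i).
\end{equation}
Then $|\widetilde\beta(T)-\beta(T)|\le2B(T)$ for every classifier and every $T>0$.
\end{theorem}

Now fix a window $[T_-,T_+]$ and put $\gamma=(T_+/T_-)^{p/2}>1$. Let
$\Lambda=\frac\pi2\mathbf K(\sqrt{1-\gamma^{-2}})/\mathbf K(\gamma^{-1})$, where $\mathbf K$ is
the complete elliptic integral of the first kind as a function of the modulus. This is the
Gr\"otzsch function at $1/\gamma$, and it satisfies $\log\gamma\le\Lambda\le\log4\gamma$.

\begin{corollary}[Optimal rate]\label{cor:rate}
Let $E_n$ be the infimum, over $n$ temperatures fixed in advance and over all prediction rules,
of the worst error over classifiers and over $T\in[T_-,T_+]$. Put
$e_n=\exp(-\pi^2n/(2\Lambda))$. For $K\ge3$,
\[
\tfrac c2\,e_n\le E_n\le4e_n .
\]
For $K=2$ the same holds with the left side divided by $\log^2(e+\log(1/e_n))$. Formula
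\eqref{eq:closed} achieves the upper bound. For every fixed $K\ge2$ and window, the number of
temperatures necessary and sufficient for accuracy $\varepsilon\to0$ is
$(2\Lambda/\pi^2+o(1))\log(1/\varepsilon)$.
\end{corollary}

\section{Numerical consequences}

\paragraph{Five values suffice on the sweep of [1].}
The Gaussian formula of [1] was observed to be within $0.018$ of the proxy on eight binary
tasks, for $T\in[0.25,5]$. For this window, Corollary~\ref{cor:rate} gives error at most
$4e^{-1.126n}$ for every binary classifier. This is below $0.015$ for $n=5$ and below $10^{-6}$
for $n=14$. The guarantee also applies to the empirical distribution of a test set.

\paragraph{More classes allow more distortion.}
Table~\ref{tab} evaluates our formulas for several $K$. Doubling the temperature can turn a
proxy of $1\%$ into about $9\%$ with two classes, and into $76\%$ with a thousand. The number of
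values needed to recover the curve grows only logarithmically in $K$.

\begin{table}[ht]
\centering\small
\caption{Values computed from Theorem~\ref{thm:two} and Corollary~\ref{cor:rate}. The last two
columns give numbers of temperatures that suffice on $[0.25,5]$.}\label{tab}
\begin{tabular}{rcccc}
\toprule
$K$&$p$&$\max\beta(2)$ given $\beta(1)=0.01$&error $0.018$&error $10^{-6}$\\
\midrule
2&2&0.091&5&14\\
10&3.27&0.232&7&20\\
100&5.24&0.500&11&29\\
1000&7.36&0.761&14&39\\
\bottomrule
\end{tabular}
\end{table}

\section{Related work}

The closest work is [1], whose bijection theorem is the case $K=2$ of the first sentence of
Theorem~\ref{thm:two}. We claim no novelty for that sentence. Clart\'e et al.\ [6] use
monotonicity of the average confidence to select a temperature, and Mattei and Loureiro [7]
derive pointwise monotonicity from majorization. The estimators in [2, 3, 4] address the
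separate problem of recovering the Bayes error from samples. To our knowledge, the range $U$,
the representation \eqref{eq:st} with its optimal exponent, and the $n$-temperature law are new.
For $K=2$, \eqref{eq:st} can also be derived from the partial fraction expansion of $\tanh$.

Several of our tools are classical. Finding a joint range by convexifying pointwise extremes
follows Feder and Merhav [8]. Zeros of $Z$ at complex temperature are known in physics as Fisher
zeros. Once \eqref{eq:st} is available, Theorem~\ref{thm:closed} is an instance of rational
interpolation of Stieltjes functions, where error bounds by Blaschke products such as $B$ are
well known; see Beckermann, Bisch and Luce [9]. The optimal nodes are Zolotarev's [10]. Blaschke
products are also the usual extremal functions in the recovery of analytic functions [11].
These results give no lower bound for proxy curves, which form only part of the Stieltjes class.
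Our main task is to realize the extremal functions by classifiers. We do so by Fourier division,
as in Wiener's Tauberian method [12], where $\zeta(1+it)$ enters in a similar way.

\section{Discussion and conclusion}

A fixed classifier can report any single proxy value, but its values at different temperatures
are tightly linked, and one exponent $p$ measures the strength of the link. A short list of
values at suitable temperatures lets a reader reconstruct a whole sweep, with a guaranteed
error and without the logits.

The results have limits. They do not identify a temperature at which the proxy equals the Bayes
error. They concern exact values at temperatures chosen in advance, and extrapolation by
\eqref{eq:closed} can amplify rounding errors. We have not computed $c$ or the rate of
$\delta_K$. For two classes the loss in Theorem~\ref{thm:main}(iii) is unbounded, but its exact
order remains open.

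\section*{References}
{\small
\begin{enumerate}\itemsep0pt
\item[{[1]}] S.~P.~Khandale. The calibration channel determines the Bayes-error proxy: an exact
law for temperature-induced distortion. \emph{arXiv:2607.18162}, 2026.
\item[{[2]}] T.~Ishida, I.~Yamane, N.~Charoenphakdee, G.~Niu, M.~Sugiyama. Is the performance of
my deep network too good to be true? \emph{ICLR}, 2023.
\item[{[3]}] M.~Jeong, M.~Cardone, A.~Dytso. Demystifying the optimal performance of multi-class
classification. \emph{NeurIPS}, 2023.
\item[{[4]}] R.~Ushio, T.~Ishida, M.~Sugiyama. Practical estimation of the optimal
classification error with soft labels and calibration. \emph{arXiv:2505.20761}, 2025.
\item[{[5]}] C.~Guo, G.~Pleiss, Y.~Sun, K.~Q.~Weinberger. On calibration of modern neural
networks. \emph{ICML}, 2017.
\item[{[6]}] L.~Clart\'e, B.~Loureiro, F.~Krzakala, L.~Zdeborov\'a. Expectation consistency for
calibration of neural networks. \emph{arXiv:2303.02644}, 2023.
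\item[{[7]}] P.-A.~Mattei, B.~Loureiro. The well-tempered classifier: some elementary properties
of temperature scaling. \emph{arXiv:2602.14862}, 2026.
\item[{[8]}] M.~Feder, N.~Merhav. Relations between entropy and error probability.
\emph{IEEE Transactions on Information Theory}, 40, 1994.
\item[{[9]}] B.~Beckermann, J.~Bisch, R.~Luce. On the rational approximation of Markov
functions, with applications to the computation of Markov functions of Toeplitz matrices.
\emph{arXiv:2106.05098}, 2021.
\item[{[10]}] B.~Beckermann, A.~Townsend. On the singular values of matrices with displacement
structure. \emph{SIAM J.\ Matrix Anal.\ Appl.}, 38, 2017. arXiv:1609.09494.
\item[{[11]}] S.~D.~Fisher, C.~A.~Micchelli. The $n$-width of sets of analytic functions.
\emph{Duke Mathematical Journal}, 47, 1980.
\item[{[12]}] N.~Wiener. Tauberian theorems. \emph{Annals of Mathematics}, 33, 1932.
\item[{[13]}] R.~L.~Schilling, R.~Song, Z.~Vondra\v cek. \emph{Bernstein Functions}, 2nd ed.
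De Gruyter, 2012.
\item[{[14]}] H.~L.~Montgomery, R.~C.~Vaughan. \emph{Multiplicative Number Theory I}.
Cambridge University Press, 2007.
\item[{[15]}] E.~C.~Titchmarsh. \emph{The Theory of the Riemann Zeta-Function}, 2nd ed.
Oxford University Press, 1986.
\end{enumerate}}

\appendix
\section{Proofs}\label{app:proofs}

Below, $C$ denotes absolute constants.

\paragraph{Proof of Theorem~\ref{thm:two}.}
For each input, $Z(T)$ increases continuously and strictly from $1$ to $K$. Bounded convergence
gives the first sentence.

Put $r_j=e^{-M_j/T_1}$. Concavity gives $\sum r_j^a\le(K-1)^{1-a}(\sum r_j)^a$. So an input
whose value of $1-1/Z$ at $T_1$ is $b$ has value at most $u(b)$ at $T_2$. Equality holds when
all gaps are equal, and equal gaps realize every $b\in(0,q)$. Note that $u(0^+)=0$ and $u(q)=q$.

We next show that $U$ is a concave majorant of $u$ on $(0,q]$. We have
$u'=au(1-u)/(b(1-b))$, and $u''$ has the sign of $D=a(1-2u)-(1-2b)$. At a zero of $D$,
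\[
4b(1-b)=1-a^2+4a^2u(1-u),\qquad\text{so}\qquad D'=2-2au'>0 .
\]
Thus $D$ has at most one zero in $(0,1)$. Also $D(0^+)<0$ and $D(q)=(1-a)(2q-1)$. If $K=2$, it
follows that $u$ is concave on $(0,q]$. If $K\ge3$, then $u$ is strictly concave up to some
$b_1<q$ and strictly convex after it. The function $H=u+u'(q-b)-q$ has $H'=u''(q-b)$,
$H(0^+)=\infty$ and $H(q)=0$. It therefore has a unique zero $b_0\in(0,q)$, and $b_0<b_1$. The
tangent at $b_0$ lies above $u$ on $(0,b_1]$ by concavity. It passes through $(q,q)$, so it lies
above $u$ on $[b_1,q]$ by convexity.

Jensen's inequality now gives $b<\beta(T_2)\le U(b)$. For $b\le b_0$, constant equal gaps attain
$U(b)$. For $b>b_0$, mix equal-gap inputs with values $b_0$ and $b'\uparrow q$, keeping the mean
$b$; this approaches $U(b)$. Mixing values that tend to $0$ and to $q$ approaches $b$. The
attainable set is convex, since laws of gaps can be mixed. \hfill$\square$

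\paragraph{Proof of Lemma~\ref{lem:sector}.}
For a gap $m$ and $y=m/|T|$, we have $\Im(Te^{-m/T})=|T|g(y)$, where
\[
g(y)=e^{-y\cos\phi}\sin(\phi+y\sin\phi),\qquad g'(y)=-e^{-y\cos\phi}\sin(y\sin\phi).
\]
The critical values of $g$ on $[0,\infty)$ are $(-1)^je^{-j\pi\cot\phi}\sin\phi$ for $j\ge0$,
and $g(\infty)=0$. Hence $g\ge-e^{-\pi\cot\phi}\sin\phi$. Sum over the $K-1$ gaps and add
$\Im T$. \hfill$\square$

\paragraph{Proof of Theorem~\ref{thm:st}.}
On the sector $|\arg T|<\theta$, the function $1/Z$ is locally bounded, uniformly in the gaps.
Off the real axis this follows from Lemma~\ref{lem:sector} and conjugation. Near the axis, a
term $e^{-m/T}$ with negative real part has modulus at most $e^{-(\pi/2)\cot|\arg T|}$, so
$\Re Z\ge\frac12$ when $|\arg T|$ is small.

Therefore $S(x)=\E[1/(TZ(T))]$, with $T=x^{1/p}$, is holomorphic on
$\mathbb C\setminus(-\infty,0]$. It is positive on $(0,\infty)$, and $\Im S\le0$ on the upper
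half-plane by the lemma. Every function with these properties has the form
$A_0/x+A_1+\int_{(0,\infty)}(x+\lambda)^{-1}d\nu$ with $A_0,A_1,\nu\ge0$ [13, Corollary~7.4].
Since $S(x)\le x^{-1/p}$ for $x>0$ and $p\ge2$, we get $A_0=A_1=0$.

For optimality, let all gaps equal $r=|L+i\pi|$. Then $1-\beta(T)=1/(1+e^{L-r/T})$ has a pole at
$\log T=i\theta$. A representation with exponent $p'<p$ would make this function holomorphic on
$|\Im\log T|<\pi/p'$, a strip that contains $i\theta$. \hfill$\square$

\paragraph{Proof of Theorem~\ref{thm:closed}.}
Let $b(w)=\prod_i(w-\sqrt{x_i})/(w+\sqrt{x_i})$. Since $b(-w)=1/b(w)$, the function
$\frac12(b+1/b)$ is a rational function $R$ of $x=w^2$. Its residues and its value at infinity
give $R(x)=1+\sum_ic_i/(x-x_i)$. For $\lambda>0$ we have $|b(i\sqrt\lambda)|=1$, so
$|R(-\lambda)|\le1$. For $x=T^p$ we have $|R(x)|\ge1/(2B(T))$. Integrate the identity
\[
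\frac{R(x)}{x+\lambda}-\sum_i\frac{c_i}{(x-x_i)(x_i+\lambda)}=\frac{R(-\lambda)}{x+\lambda}
\]
against $\nu$ and multiply by $T/R(x)$. The left side becomes $\widetilde\beta(T)-\beta(T)$. The
right side has modulus at most $2B(T)\,TS(x)\le2B(T)$. \hfill$\square$

\paragraph{Proof of Theorem~\ref{thm:main}: upper bounds.}
Two classifiers that agree at the $T_i$ have the same $\widetilde\beta$, so $\Delta_K\le4B$.
Multiplying all gaps and temperatures by one constant changes nothing, so \emph{we take $T=1$ in
the rest of the proof of the theorem}.

For (ii), fix $\epsilon\in(0,1)$ and put $A=\epsilon^{-2/p}$. Let $S_1,S_2$ represent two
classifiers that agree at the $T_i$. Then $S_j(\epsilon^2)<A$. The mean of a bounded random
vector lies in the convex hull of its range. Applying this to the finite measures
$d\nu_j/(1+\lambda)$, we may take each $\nu_j$ finitely supported without changing $S_j$ at
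$1,\epsilon^2,x_1,\dots,x_n$. Then $P_j=1/S_j-1/A$ is rational and has no poles off
$(-\infty,0]$. We may assume $P_1\not\equiv P_2$.

For a rational function $F\not\equiv0$, put
$\log\cM(F)=\int_\R\log|F(-v^2)|\,\frac{dv}{\pi(1+v^2)}$. Poisson's formula gives
$\cM(x-z)=|1+\sqrt z|^2$, where $\Re\sqrt z\ge0$. So if $F$ has no poles off $(-\infty,0]$,
\begin{equation}\label{eq:jensen}
|F(1)|=\cM(F)\prod_{F(z)=0}\left|\frac{1-\sqrt z}{1+\sqrt z}\right|.
\end{equation}
Zeros are counted with multiplicity. Each factor is at most $1$, and equals $1$ if $z\le0$.

Let $F_t=\frac12(P_1+P_2)+\frac12(P_1-P_2)\cos t$, a convex combination of $P_1$ and $P_2$. It
has positive imaginary part on the upper half-plane and positive derivative on $(0,\infty)$, and
$F_t(\epsilon^2)>0$. Off $(-\infty,0]$ it therefore has at most one zero, which is simple and
lies in $(0,\epsilon^2)$. By \eqref{eq:jensen}, $\cM(F_t)\le\frac{1+\epsilon}{1-\epsilon}F_t(1)$.

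At each point $x$, $e^{it}F_t$ is a polynomial in $e^{it}$ with constant term $(P_1-P_2)/4$.
Hence $\log|(P_1-P_2)/4|$ is at most the mean of $\log|F_t|$ over $t\in[0,2\pi]$. With
$a_j=\sqrt{P_j(1)}$ we have $F_t(1)=|\frac{a_1+a_2}2+\frac{a_1-a_2}2e^{it}|^2$, so the mean of
$\log F_t(1)$ is $2\log\frac{a_1+a_2}2$. Since $P_1-P_2$ vanishes at every $x_i$,
\eqref{eq:jensen} and Fubini's theorem give
\[
|P_1(1)-P_2(1)|\le B\,\cM(P_1-P_2)\le B\,\frac{1+\epsilon}{1-\epsilon}(a_1+a_2)^2 .
\]
Multiply by $S_1(1)S_2(1)$ and put $s_j=S_j(1)/A\in(0,1)$. By Cauchy--Schwarz,
\[
|\beta_1(1)-\beta_2(1)|\le AB\,\frac{1+\epsilon}{1-\epsilon}
\Big(\sqrt{s_2(1-s_1)}+\sqrt{s_1(1-s_2)}\Big)^2\le AB\,\frac{1+\epsilon}{1-\epsilon}.
\]
Take $\epsilon=1/p$. \hfill$\square$

\paragraph{Proof of Theorem~\ref{thm:main}: lower bounds.}
Parametrize temperatures as $e^{-\theta z}$. The target is $z=0$, and the $T_i$ become real
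points $z_i\ne0$. Put
\[
Q(z)=\prod_i\tanh\frac{\pi(z-z_i)}4,\qquad Q_0(z)=\tanh\frac{\pi z}4 .
\]
Each factor has modulus at most $1$ on the strip $|\Im z|\le1$, and $|Q(0)|=B$. We write
$\widehat g(\xi)=\int g(v)e^{-i\xi v}dv$ and $\|G\|_{H^1}=\|G\|_2+\|G'\|_2$. Cauchy--Schwarz and
Plancherel give $\|g\|_1\le C\|\widehat g\|_{H^1}$.

\smallskip\emph{Step 1: from analytic functions to classifiers.}
The \emph{kernel} of a nonzero vector $m\in[0,\infty)^{K-1}$ is
$\psi(z)=(1+\sum_j\exp(-m_je^{\theta z}))^{-1}$. The gaps $e^{-\theta v}m$ have
$1/Z=\psi(z-v)$. The derivative $\psi'$ is positive and decays exponentially on $\R$. Define
\[
\mu_\psi(\xi)=\frac{i\xi}{2\cosh\xi\;\widehat{\psi'}(\xi)}
\]
wherever the denominator is nonzero. Call $f$ a \emph{test function} if it is holomorphic near
the closed strip, decays exponentially in it, is real on $\R$, and vanishes at every $z_i$. By
shifting contours, $f(\cdot\pm i)$ has transform $e^{\mp\xi}\widehat f$. So
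$G=2\cosh\xi\,\widehat f$ is the transform of $g(v)=2\Re f(v+i)$.

Suppose that finitely many kernels $\psi_k$ and real even functions $\chi_k$ satisfy
$\sum\chi_k=1$ and $\widehat\rho_k:=\chi_k\mu_{\psi_k}G\in H^1$. We claim that
\begin{equation}\label{eq:realize}
\Delta_K\ \ge\ \frac{2|f(0)|}{\sum_k\|\rho_k\|_1}.
\end{equation}
The $\rho_k$ are real and integrable, and $\int\rho_k=0$ because $\mu_{\psi_k}(0)=0$. The
functions $\sum\psi_k*\rho_k$ and $f$ vanish at $-\infty$, and their derivatives have the same
transform. So they are equal. The positive parts of the $\rho_k$ have total mass
$\frac12\sum\|\rho_k\|_1$, and so do the negative parts. After normalization they give two laws
of $(k,v)$, and hence two laws of gaps. The two proxies agree at each $z_i$, and differ at $0$
by the right side of \eqref{eq:realize}.

Some of these gaps may be zero, so we must remove ties. Let $\mathcal D\subset\R^{n+1}$ be the
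set of differences of vectors $(\beta(1),\beta(T_1),\dots,\beta(T_n))$ between two classifiers
without ties. It is convex and symmetric, so $0$ is in its relative interior. Adding a
vanishingly small constant to all gaps shows that our difference vector lies in the closure of
$\mathcal D$. Its multiples by every $t\in(0,1)$ then lie in $\mathcal D$. This proves
\eqref{eq:realize}.

\smallskip\emph{Step 2: a nearly extremal test function.}
For $\tau\in(0,1)$ put
\[
\omega=\tau Q_0Q,\qquad f=\frac{\tau Q\,(1-Q_0^2)}{1-\omega^2}.
\]
Then $|f(0)|=\tau B$, and $|f(z)|\le C(1-\tau)^{-1}e^{-\pi|\Re z|/2}$ on the strip. Hence $f$ is
a test function with
\begin{equation}\label{eq:G}
\|G\|_{H^1}\le C/(1-\tau),
\end{equation}
whatever the points $z_i$ are. On the line $z=v+i$ we have $1/Q_0-Q_0=-2i\sech(\pi v/2)$. Since
$f=(1/Q_0-Q_0)\,\omega/(1-\omega^2)$, it follows that
\[
\Im f(v+i)=-\tfrac12\sech(\pi v/2)\,(H_+-H_-)(v+i),\qquad H_\pm=\Re\frac{1\pm\omega}{1\mp\omega}.
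\]
The functions $H_\pm$ are positive, bounded, harmonic and symmetric under conjugation. Poisson's
formula for the strip gives $\int\frac12\sech(\pi v/2)H_\pm(v+i)\,dv=H_\pm(0)=1$. Therefore
$\rho_\infty=\Im f(\cdot+i)$ satisfies
\begin{equation}\label{eq:limit}
\|\rho_\infty\|_1\le2,\qquad \widehat\rho_\infty=\mu_\infty G,\qquad
\text{where }\mu_\infty(\xi)=\tfrac i2\tanh\xi .
\end{equation}

\smallskip\emph{Step 3: a fixed $K\ge3$.}
From now on $\psi$ is the kernel with all gaps equal to $r=\pi/\sin\theta$:
\[
\psi(z)=\sigma(y(z)),\qquad y(z)=re^{\theta z}-L .
\]
Since $L>0$, we can choose $d>1$ with $d\theta<\arg(L+3\pi i)<\pi/2$. In $-d\le\Im z\le0$ the
only pole of $\psi$ is $-i$. It is simple, with residue $\alpha/\pi$, where
$\alpha=e^{i\theta}\sin\theta/\theta$. The function $\psi'$ decays exponentially at both ends of
this strip, because $d\theta<\pi/2$. The residue theorem gives
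\[
\widehat{\psi'}(\xi)=2\alpha\xi e^{-\xi}+e^{-d\xi}I(\xi),\qquad
I(\xi)=\int\psi'(v-id)e^{-i\xi v}dv,
\]
where $I$ and $I'$ are bounded. Thus, for large $\xi>0$,
\begin{equation}\label{eq:mu}
\mu_\psi(\xi)=\frac{i}{(1+e^{-2\xi})\big(2\alpha+\xi^{-1}e^{-(d-1)\xi}I(\xi)\big)} .
\end{equation}
Also $\mu_\psi(-\xi)=\overline{\mu_\psi(\xi)}$. So $\mu_\psi$ and $\mu_\psi'$ are bounded
outside some interval $[-\xi_K,\xi_K]$.

For the remaining frequencies we use the kernel $\psi_2$ of $m=(0,\dots,0,1)$. Put
$\kappa=1/(K-1)\le\frac12$ and $s=-i\xi/\theta$. Expanding
$\psi_2=\sum_{j\ge0}(-1)^j\kappa^{j+1}\exp(-je^{\theta z})$ gives
\[
\widehat{\psi_2'}(\xi)=\kappa\,\Gamma(1+s)\sum_{j\ge1}(-1)^{j-1}\kappa^jj^{-s}.
\]
By the triangle inequality, this can vanish only if $\kappa=\frac12$ and $j^{-s}=(-1)^j$ for all
$j\ge2$. The cases $j=3$ and $j=9$ contradict each other. So $\mu_{\psi_2}$ is smooth on $\R$.

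Let $\chi_2$ be smooth, even, compactly supported and equal to $1$ near $[-\xi_K,\xi_K]$. Apply
\eqref{eq:realize} with $\psi_1=\psi$, $\chi_1=1-\chi_2$ and $\tau=\frac12$. Both multipliers
$\chi_k\mu_{\psi_k}$ are bounded with bounded derivative, and depend only on $K$. By
\eqref{eq:G}, $\Delta_K\ge c_KB$, where $c_K>0$ depends only on $K$.

\smallskip\emph{Step 4: $K\to\infty$.}
Now $\theta\to0$, $\theta L\to\pi$ and $\alpha\to1$, and $d=2$ is admissible in Step 3 for large
$K$. We first show that, for large $K$ and $d\in\{0,2\}$,
\begin{equation}\label{eq:moment}
\int(1+v^2)\,|\psi'(v-id)|\,dv\le C .
\end{equation}
Substitute $t=\Re y(v-id)\in(-L,\infty)$. Then
\[
|\psi'(v-id)|\,dv=\frac{dt}{2\cos(d\theta)\,(\cosh t+\cos\Im y)},\qquad
\Im y=-(t+L)\tan d\theta .
\]
For $|t|\le1$ we have $\Im y\to-d\pi$ uniformly, so $\cos\Im y\to1$. Hence the density in $t$ is
at most $Ce^{-|t|}$ for all $t$. Moreover
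$\theta v=\log(1+t/L)+\log(\cos\theta/\cos d\theta)$, so $|v|\le C(1+L|\log(1+t/L)|)$. This is
at most $C(1+|t|)$ for $t\ge-L/2$. The range $-L<t<-L/2$ contributes $O(L^3e^{-L/2})$. This
proves \eqref{eq:moment}.

On $\R$, $\psi'(v)\to\pi\sigma'(\pi v)$ locally uniformly, and the limit has transform
$\xi/\sinh\xi$, which has no real zero. By \eqref{eq:moment} with $d=0$, the transforms and
their first derivatives converge uniformly. So $\mu_\psi\to\mu_\infty$ in $C^1$ on compact sets.
By \eqref{eq:moment} with $d=2$, the functions $I$ and $I'$ are bounded uniformly in large $K$.
Then \eqref{eq:mu} gives $\mu_\psi=i/(2\alpha)+O(e^{-\xi})$ and $\mu_\psi'=O(e^{-\xi})$ for
$\xi\ge C$, again uniformly. Consequently $\mu_\psi$ is defined on all of $\R$ for large $K$,
and
\[
\eta_K:=\|\mu_\psi-\mu_\infty\|_\infty+\|\mu_\psi'-\mu_\infty'\|_\infty\longrightarrow0 .
\]
Apply \eqref{eq:realize} with the single kernel $\psi$. By \eqref{eq:G} and \eqref{eq:limit},
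\[
\Delta_K\ge\frac{2\tau B}{2+C\eta_K/(1-\tau)} .
\]
Letting $\tau\to1$ slowly with $K$ proves the lower bound in (ii); for the initial values of $K$
set $\delta_K=1$. In particular $\Delta_K\ge B/2$ for all but finitely many $K$. Together with
Step 3, this proves (i).

\smallskip\emph{Step 5: $K=2$.}
Here $\psi(z)=\sigma(\pi e^{\pi z/2})$. For $\Re s>-1$ we have
$\int_0^\infty y^s\sigma'(y)dy=\Gamma(1+s)(1-2^{1-s})\zeta(s)$, by termwise integration for
$\Re s>1$ and analytic continuation. Put $s=-2i\xi/\pi$. The functional equation
$\zeta(s)=2^s\pi^{s-1}\sin(\pi s/2)\Gamma(1-s)\zeta(1-s)$ gives
\begin{equation}\label{eq:zeta}
\widehat{\psi'}(\xi)=\pi^{-s}\!\int_0^\infty\! y^s\sigma'(y)dy
=\frac{s(2^s-2)\zeta(1-s)}{2\cosh\xi},\qquad
\mu_\psi(\xi)=\frac{\pi}{2(2-2^s)\zeta(1-s)} .
\end{equation}
The function $1/\zeta$ is analytic near the line $1+i\R$. For $|t|\ge1$, each of $\zeta$,
$1/\zeta$ and $\zeta'/\zeta$ is $O(\log(|t|+4))$ at $1+it$ [14, Corollary~1.17 and
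Theorem~6.7]. Hence $|\mu_\psi|+|\mu_\psi'|\le C\log^2(e+|\xi|)$.

Use the test function $f=Qe^{-z^2}$, and put $J=e+\log(1/B)$. Since
$\log\coth(\pi|z_i|/4)\ge2e^{-\pi|z_i|/2}$,
\[
|Q'(v+i)|\le\frac\pi2\sum_j\sech\frac{\pi(v-z_j)}2\le\frac\pi2\,e^{\pi|v|/2}\log\frac1B .
\]
So $g$ and $vg$ have $L^2$ norm at most $C$, and their derivatives have $L^2$ norm at most $CJ$.
By Plancherel, $\|(1+|\xi|/J)(|G|+|G'|)\|_2\le C$. Finally,
$\log^2(e+|\xi|)\le C(1+|\xi|/J)\log^2J$, so $\|\mu_\psi G\|_{H^1}\le C\log^2J$. Now
\eqref{eq:realize} gives the lower bound in (iii). \hfill$\square$

\paragraph{Proof of Theorem~\ref{thm:main}: the binary loss is unbounded.}
Keep $\psi$ from Step 5. Every binary classifier has $1-\beta=\E\,\psi(z-V)$ for some real
random variable $V$. Fix $h>0$, take the nodes $z=jh$ with $0<|j|<N$, and let
$\chi(t)=\max(1-|t|,0)$. Then $\Delta_2$ is at most the oscillation in $v$ of
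\[
\sum_j(-1)^j\chi(j/N)\psi(jh-v)=\text{const}+\int\psi'(y-v)W_N(y)\,dy,
\qquad W_N(y)=\sum_{jh>y}(-1)^j\chi(j/N).
\]
Let $W(y)=\frac12(-1)^k$ for $(k-1)h\le y<kh$. On that interval,
\[
2W_N(y)=(-1)^k\chi(k/N)+\sum_{j\ge k}(-1)^j\big(\chi(j/N)-\chi((j+1)/N)\big).
\]
The nonzero differences equal $-1/N$ on one block of indices and $1/N$ on another, so the last
sum has modulus at most $2/N$. Thus $W_N(y)=\chi(y/(Nh))W(y)+O(1/N)$. Since $\chi$ is Lipschitz
and $\psi'$ has a finite first moment, the integral above equals
$\chi(v/(Nh))\int\psi'(y-v)W(y)\,dy+o(1)$ as $N\to\infty$, uniformly in $v$.

The Fourier series $W(y)=-\frac2\pi\sum_{k\text{ odd}}k^{-1}\sin(k\pi y/h)$, over positive $k$,
has bounded partial sums. With \eqref{eq:zeta} it gives
\[
\limsup_{N\to\infty}\Delta_2\le\frac4\pi\sum_{k\text{ odd}}\frac{|\widehat{\psi'}(k\pi/h)|}k
\le\frac{24}{\pi h}\sum_{k\text{ odd}}|\zeta(1+2ik/h)|\,e^{-k\pi/h}.
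\]
On the other hand, Gauss's product formula for the theta function and Poisson summation give
\[
\sqrt B\ \ge\ \prod_{j\ge1}\tanh\frac{\pi jh}4=\sum_{k\in\mathbb Z}(-1)^ke^{-\pi hk^2/2}
=\sqrt{\frac2h}\sum_{k\in\mathbb Z}e^{-2\pi(k+1/2)^2/h}.
\]
So $B\ge(8/h)e^{-\pi/h}$. Using $\zeta(1+it)=O(\log t)$ for the terms with $k\ge3$, we obtain
\[
\limsup_{N\to\infty}\frac{\Delta_2}B\le\frac3\pi\,|\zeta(1+2i/h)|+o(1)\qquad(h\to0).
\]
It is classical that $\liminf_{t\to\infty}|\zeta(1+it)|=0$ [15, Chapter~VIII]. Hence
$\inf\Delta_2/B=0$. \hfill$\square$

\paragraph{Proof of Corollary~\ref{cor:rate}.}
The map $w=(T/T_-)^{p/2}$ sends the window to $[1,\gamma]$. Zolotarev's theorem, with the bounds
in [10, Section~3], states that
\[
e_n\ \le\ \min_{w_1,\dots,w_n>0}\ \max_{1\le w\le\gamma}\ \prod_i\frac{|w-w_i|}{w+w_i}\ \le\ 2e_n .
\]
The minimum is the square root of the $n$th Zolotarev number of $[-\gamma,-1]$ and $[1,\gamma]$,
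and it is attained at $n$ distinct points of $[1,\gamma]$. At those points,
Theorem~\ref{thm:closed} gives error at most $4e_n$. Conversely, for any choice of temperatures
some $T$ in the window has $B(T)\ge e_n$, and every rule has worst-case error at least
$\Delta_K(T)/2$ there. The lower bounds of Theorem~\ref{thm:main} are increasing in $B$, which
gives the lower bounds on $E_n$. Taking logarithms gives the last sentence. \hfill$\square$

\end{document}
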